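# Whether linear feedback of lossy measurements attains the observer threshold is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant plants whose output is sent in a single packet over a channel with independent losses. The controller is affine in the received data, with deterministic time-varying gains and unlimited memory. For a fixed-gain observer driven by innovations, the critical arrival probability is characterized by a linear matrix inequality. We show that no algorithm can decide whether feedback of the received measurements has the same critical probability, even for rational plants whose observer threshold is $3/4$. At arrival probability $3/4$, mean-square stabilizability within this class is PSPACE-hard. At the same probability, feasibility of a discounted expectation constraint is PSPACE-hard with additive noise and undecidable without it. The stabilization results also hold for linear control over an actuator link without acknowledgements.

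## 1. Introduction

The closed loop response of a linear system is a nonlinear function of its feedback gains. With reliable communication, a change of variables removes this difficulty. Affine feedback of measurements is equivalent to affine feedback of disturbances or innovations, and the latter gives convex optimization problems (Goulart et al., 2006; Ben-Tal et al., 2006). Yan, Cannon and Goulart (2020, 2022) carry this approach over to model predictive control with sensor packet losses. They feed back the received innovations, obtain a convex problem with a discounted expectation constraint, and motivate the parameterization as giving general linear dependence on the received data. However, a received innovation contains the product of the loss indicator and the controller's own prediction. This raises the question of what survives of the equivalence, and whether feedback of the received measurements has an exact finite description of its own.

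Controllers that use the loss indicator lead to tractable conditions. Sinopoli et al. (2004) characterize the existence of a mean-square stable fixed-gain observer by a linear matrix inequality (LMI), and Rich and Elia (2014) give a convex synthesis method using acknowledgements. Without the indicator, the channel acts as multiplicative noise and multivariable time-invariant design is nonconvex (Elia, 2005). Exact conditions are known for particular classes of plants (Qi et al., 2017; Su et al., 2018), and linear control without acknowledgements is studied by Sinopoli et al. (2008). Time variation matters in such problems: Braslavsky et al. (2007) use periodic feedback to remove a limitation caused by nonminimum phase zeros. Static output feedback stabilization is NP-hard (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026), but that problem allows neither memory nor time variation.

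This paper allows both. The plant is known, and the only multiplicative noise is the loss of the sensor packet. We prove that it is undecidable whether affine measurement feedback attains the observer threshold. Hence no algorithm can produce an exact LMI, bilinear matrix inequality or other finite polynomial test for the arrival probabilities at which a plant is stabilizable by this class. We also prove that stabilizability at the fixed arrival probability $3/4$ is PSPACE-hard.

The mechanism is as follows. A linear controller can cancel its own past contribution to a packet if that contribution is a linear combination of other entries of the same packet. We construct plants for which this cancellation must be almost exact near the critical probability, and for which it forces successive gains to satisfy prescribed quadratic equations. These equations can simulate a Turing machine. That last step uses the theorem of Hooper (1966) and a standard encoding of tapes by real numbers (Koiran et al., 1994), a combination applied to saturated systems by Blondel et al. (2001).

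Section 2 defines the control problems and Section 3 constructs the plants. Section 4 bounds the second moments achievable by any affine policy, and Section 5 extracts solutions of the quadratic equations from a nearly optimal policy. The main results are in Section 6, followed by an example in Section 7 and conclusions in Section 8.

*Notation*: The $i$th entry of a vector $x$ is $x(i)$, and $e_i$ is a coordinate vector. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Projections of random variables use the inner product $\mathbb E\{XY\}$ and are applied entrywise.

## 2. Problem description

### 2.1 System model and feedback information

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k. \tag{1}$$
The initial state and the i.i.d. sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are mutually independent. The variables $x_0,w_k,v_k$ have zero mean and covariances $\Sigma_0,\Sigma_w,\Sigma_v\succeq0$, and $\gamma_k\in\{0,1\}$ has mean $\lambda$. The system is *noise-free* if $\Sigma_w=0$ and $\Sigma_v=0$.

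**Assumption 1.** The matrices $A,B,C$ are rational, $(A,B)$ is stabilizable and $(A,C)$ is detectable.

Throughout the paper, a *policy* is a control law
$$u_k=c_k+\sum_{j=0}^kL_{k,j}z_j \tag{2}$$
with deterministic real coefficients. The coefficients may depend on the problem data, and need not be bounded, periodic or computable.

Innovation feedback uses the observer
$$\hat x_{k+1}=A\hat x_k+Bu_k+\gamma_kAM(y_k-C\hat x_k).$$
Because of the term $\gamma_kC\hat x_k$, feedback of $\hat x_k$ is in general not of the form (2).

### 2.2 Stabilization and constraints

For a given loss sequence, the state under (2) is affine in $x_0$ and the noise. Let $\Phi_k$ be the random matrix multiplying $x_0$ in $x_k$. By independence,
$$\mathbb E\{x_kx_k^\top\}\succeq\mathbb E\{\Phi_k\Sigma_0\Phi_k^\top\}. \tag{3}$$
A policy is *stabilizing* if $\mathbb E\|\Phi_k\|_F^2\to0$. We compare the thresholds
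$$\begin{aligned}
\lambda_{\rm meas}&:=\inf\{\lambda:\text{some policy (2) is stabilizing}\},\\
\lambda_{\rm inn}&:=\inf\{\lambda:\ \tilde x_{k+1}=A(I-\gamma_kMC)\tilde x_k\text{ is mean-square stable for some }M\}.
\end{aligned}$$
The second is the threshold for the observer assumption of Yan et al. (2020). We also consider their constraint
$$\sum_{k=0}^\infty\beta^k\,\mathbb E\|Hx_k\|^2\le\epsilon,\qquad\beta\in(0,1). \tag{4}$$

## 3. Plant construction

### 3.1 Quadratic recurrences

A *recurrence* $\mathcal S$ consists of:

- rational polynomials $g_1,\dots,g_m$ of degree at most two in $\theta\in\mathbb R^n$, such that $g_1(\theta)-\|\theta\|^2$ is affine;
- a set of index pairs $(i,i')$, called *links*.

A *$\delta$-run* is a sequence $\{\theta_k\}$, indexed by an interval of integers, satisfying
$$|g_l(\theta_k)|\le\delta,\qquad|\theta_{k+1}(i)-\theta_k(i')|\le\delta$$
for every $l$ and every link. A *run* is a $0$-run, and it is *unending* if it is indexed by $\mathbb Z$.

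The polynomial $g_1$ confines all $\delta$-runs with $\delta\le1$ to a fixed ball. A diagonal subsequence argument therefore gives:

**(C)** If $\mathcal S$ has no unending run, then for some $\delta_0\in(0,1]$ and some $T$ it has no $\delta_0$-run of length $T$.

The letter $K$ denotes constants that depend only on $\mathcal S$ and are at most $2^{\mathrm{poly}(b)}$, where $b$ is the bit length of $\mathcal S$ and the polynomial is universal. We write $O(t)$ for a quantity of norm at most $Kt$. We call $\delta$ *small* if $\delta\le1/K$ for a sufficiently large constant of this kind.

### 3.2 Pilot and test signals

Given $\mathcal S$, let
$$\nu=n+4,\qquad W=2\nu+1,\qquad d_0=W+2,\qquad d=d_0+W+1.$$
We define two finite impulse response filters acting on a scalar signal $\alpha_k$ and a vector signal $\xi_k=(\xi_k^0,\dots,\xi_k^{W-3})$, where $\xi_k^j\in\mathbb R^n$.

The *pilot* vector $\pi_k$ has the entries
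$$\begin{gathered}
\alpha_k,\qquad\alpha_{k-1}+\alpha_{k-2},\qquad\alpha_{k-\nu},\\
\pi_k^0:=\alpha_{k-3}+\alpha_{k-W},\qquad
\pi_k^i:=\alpha_{k-3-i}+\xi^0_{k-W}(i),\quad1\le i\le n.
\end{gathered} \tag{5}$$

Write each polynomial $g$ of $\mathcal S$ as
$$g(\theta)=g^0(\theta)+\sum_{i=1}^n\theta(i)g^i(\theta)$$
with $g^0,\dots,g^n$ affine. If $g^i(\theta)=a+b^\top\theta$, let $\hat g^i(\alpha,\xi):=a\alpha+b^\top\xi$. The *test* vector $\varphi_k$ stacks the following signals:

- (T1) $\xi_k$ and $\xi_{k-\nu}$;
- (T2) $\xi^{j+1}_{k-1}+\xi^j_{k-2}$, for $0\le j<W-3$;
- (T3) $\xi^0_{k-1}(i)+\xi^0_{k-2}(i')$, for each link $(i,i')$;
- (T4) $\sum_{i=0}^n\hat g^i\big(\alpha_{k-3-i},\,\xi^{W-3-i}_{k-3-i}\big)$, for each polynomial $g$.

Let $r$ be the dimension of $\varphi_k$.

### 3.3 The plant

The unstable part of the plant has state $s\in\mathbb R^N$, where $N=rd+1$, with cells numbered $0,\dots,rd$. The cells $0,d,2d,\dots,rd$ are called *observed*. Let $E\in\mathbb R^{(r+1)\times N}$ select them, and let $\Pi=E^\top E$. Define an orthogonal matrix $Z$ by
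$$Ze_0=\tfrac35e_0+\tfrac45e_1,\qquad Ze_j=e_{j+1}\quad(1\le j<rd),\qquad Ze_{rd}=-\tfrac45e_0+\tfrac35e_1.$$

The control input is $u_k=(\tilde u_k,\xi_k)$, where the entries of $\tilde u_k$ are numbered $0,\dots,r$. The plant is
$$\begin{gathered}
s_{k+1}=Z\big((I+\Pi)s_k+E^\top\tilde u_k\big),\qquad
\alpha_k=\tfrac35\tilde u_k(0)-\tfrac45\tilde u_k(r),\\
y_k=\begin{bmatrix}y_k^1\\y_k^2\end{bmatrix},\qquad
y_k^1=Es_k+\begin{bmatrix}0\\\varphi_{k-d_0}\end{bmatrix},\qquad y_k^2=\pi_{k-d_0}.
\end{gathered} \tag{6}$$
Its state $x_k$ consists of $s_k$ and a delay line holding the previous $d-1$ values of $(\alpha,\xi)$. Thus $A$ is block diagonal, with blocks $Z(I+\Pi)$ and a nilpotent matrix. The matrices $A,B,C$ are computable from $\mathcal S$ in polynomial time.

Two identities follow directly from (6):
$$s_{k+1}(0)=c^\top s_k+\alpha_k,\qquad c:=\tfrac65e_0-\tfrac85e_{rd}, \tag{7}$$
$$s_{k+j}(id)=s_k(id-j),\qquad1\le i\le r,\quad1\le j<d. \tag{8}$$
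The cell $id-j$ in (8) is unobserved. Note also that $\Pi c=c$ and $\|c\|^2=4$.

We will twice use the recursion
$$s_{k+1}=Z(I+\Pi-2\gamma_k\Pi)s_k. \tag{9}$$
It satisfies
$$\mathbb E\|s_{k+1}\|^2=\mathbb E\|s_k\|^2-(4\lambda-3)\mathbb E\|\Pi s_k\|^2,$$
and (8) gives $\sum_{j=0}^{d-1}\|\Pi s_{k+j}\|^2\ge\|s_k\|^2$. Hence $\mathbb E\|s_k\|^2$ is constant if $\lambda=3/4$. If $\lambda>3/4$, it contracts by a factor of at most $4(1-\lambda)$ every $d$ steps.

**Proposition 1.** The plant (6) satisfies Assumption 1 and has $\lambda_{\rm inn}=3/4$.

*Proof:* The state feedback $\tilde u_k=-2Es_k$, $\xi_k=0$ gives (9) with $\gamma_k\equiv1$, so $(A,B)$ is stabilizable.

Define $M$ by $My=(E^\top y^1,0)$. The observer error in the delay line vanishes after $d-1$ steps, and the remaining error then obeys (9). This proves detectability and $\lambda_{\rm inn}\le3/4$.

Now let $\lambda\le3/4$, $X=\operatorname{diag}\{I,0\}$ and $X'=\operatorname{diag}\{I-\Pi,0\}$. Since $X\succeq X'$ and $CX'=0$, every $M$ satisfies
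$$\mathbb E\{A(I-\gamma MC)X(I-\gamma MC)^\top A^\top\}\succeq A\big((1-\lambda)X+\lambda X'\big)A^\top\succeq X.$$
So no $M$ gives mean-square stability. ∎

**Proposition 2.** Suppose $\mathcal S$ has an unending run. Then there are gains $L_k=O(1)$, $k\in\mathbb Z$, such that the transition matrices $\Phi_{k,j}$ of (6) under $u_k=L_kz_k$ have the following properties.

(i) If $\lambda\ge3/4$, then $\mathbb E\|\Phi_{k,j}\|_F^2\le K$ for all $k\ge j$.

(ii) If $\lambda>3/4$, this quantity decays exponentially in $k-j$, uniformly in $j$.

(iii) If $\lambda=3/4$, the system is noise-free and the delay line is initially zero, then $\mathbb E\|s_k\|^2$ is constant.

*Proof:* Let $\{\theta_k\}$ be the run, and suppose that the inputs satisfy
$$\xi_k^j=\theta_{k-j}\alpha_k. \tag{10}$$
Then each entry of (T1) is a multiple of $\alpha_k$ or $\alpha_{k-\nu}$. Each entry of (T2) and (T3) is a multiple of $\alpha_{k-1}+\alpha_{k-2}$. With $\theta=\theta_{k-W}$, the signal (T4) is
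$$\sum_{i=0}^ng^i(\theta)\alpha_{k-3-i}
=\sum_{i=0}^ng^i(\theta)\pi_k^i-g(\theta)\alpha_{k-W}
=\sum_{i=0}^ng^i(\theta)\pi_k^i.$$
So there are deterministic matrices $F_k=O(1)$ such that $y_k^1-F_ky_k^2=Es_k$ whenever the contents of the delay line satisfy (10).

Set $\tilde u_k=-2\gamma_k(y_k^1-F_ky_k^2)$ and define $\xi_k$ by (10). This is a linear function of $z_k$. From any initial state, the delay line satisfies (10) after $d-1$ steps, and it does so immediately if it starts at zero. From then on $s_k$ obeys (9) and $u_k=O(\|s_k\|)$. The initial steps multiply the norm of the state by at most $K$, so all three claims follow from the properties of (9). ∎

## 4. Second moments under measurement feedback

In this section and the next, fix $\lambda\in(0,1)$ and arbitrary gains $L_{k,j}$. We run (6) without noise, with $c_k=0$, a zero initial delay line and $\mathbb E\{s_0s_0^\top\}=I$. In this experiment,
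$$\mathbb E\|s_k\|^2\le\mathbb E\|\Phi_k\|_F^2. \tag{11}$$

Let $\mathcal Z_k$ be the span, with deterministic coefficients, of the entries of $z_0,\dots,z_k$, and let $\mathcal Z_{-1}=\{0\}$. Every entry of $u_k$ lies in $\mathcal Z_k$.

Let $\hat s_k$ and $\hat s_k^+$ be the projections of $s_k$ on $\mathcal Z_{k-1}$ and $\mathcal Z_k$. Denote the corresponding error covariances by $P_k$ and $P_k^+$. The projection of $y_k^1$ on $\mathcal Z_{k-1}$ is
$$h_k=E\hat s_k+\begin{bmatrix}0\\\varphi_{k-d_0}\end{bmatrix}.$$
Let $F_ky_k^2$ be the projection of $h_k$ on the span of the entries of $y_k^2$, and define
$$R_k:=\mathbb E\{(h_k-F_ky_k^2)(h_k-F_ky_k^2)^\top\}.$$
Thus $R_k$ measures the known part of the output that the pilots cannot cancel.

The next result applies the linear estimator of Nahi (1969) in closed loop. Block indices $1$ and $2$ refer to the observed and unobserved cells.

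**Proposition 3.** Each $P_k$ is positive definite. Define
$$J_k=P_k^{-1},\qquad\Lambda_k=EJ_kE^\top-(EP_kE^\top+R_k)^{-1},\qquad
\ell_k=\frac{\operatorname{tr}\Lambda_k}{\operatorname{tr}J_k}.$$
Then, writing $J_{ij}$ for the blocks of $J_k$,
$$Z^\top J_{k+1}Z=\begin{bmatrix}\dfrac{J_{11}-\lambda\Lambda_k}{4(1-\lambda)}&\tfrac12J_{12}\\[2mm]\tfrac12J_{21}&J_{22}\end{bmatrix},
\qquad\Lambda_k\succeq J_{12}J_{22}^{-1}J_{21}\succeq0. \tag{12}$$
If $\lambda\le3/4$, then $\mathbb E\|s_k\|^2\ge N$. If $\lambda\ge3/4$, then
$$\mathbb E\|s_k\|^2\ge N\big(4(1-\lambda)\big)^k\exp\Big(\lambda\sum_{j<k}\ell_j\Big). \tag{13}$$

*Proof:* Suppose $P_k\succ0$, as holds for $k=0$. Let $\tilde s=s_k-\hat s_k$, $\sigma^2=(1-\lambda)/\lambda$ and
$$\zeta^i=\lambda^{-1}(\gamma_k-\lambda)y_k^i,\qquad i=1,2.$$
Since $\gamma_k$ is independent of the past, $\zeta^1$ and $\zeta^2$ are orthogonal to $\tilde s$ and to $\mathcal Z_{k-1}$. The entries of $h_k$ and $y_k^2$ lie in $\mathcal Z_{k-1}$. The orthogonal complement of $\mathcal Z_{k-1}$ in $\mathcal Z_k$ is therefore spanned by the entries of
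$$E\tilde s+(\zeta^1-F_k\zeta^2)\qquad\text{and}\qquad\zeta^2.$$

The vector $\zeta^1-F_k\zeta^2$ has covariance $\sigma^2(EP_kE^\top+R_k)$. By the choice of $F_k$, it is orthogonal to $\zeta^2$. Thus $\zeta^2$ does not contribute to the projection of $\tilde s$, and the least squares update is
$$(P_k^+)^{-1}=J_k+\sigma^{-2}E^\top(EP_kE^\top+R_k)^{-1}E. \tag{14}$$
The input lies in $\mathcal Z_k$, so
$$P_{k+1}=Z(I+\Pi)P_k^+(I+\Pi)Z^\top\succ0.$$
Together with (14), this gives the identity in (12). The inequality in (12) follows from $R_k\succeq0$ and $(EP_kE^\top)^{-1}=J_{11}-J_{12}J_{22}^{-1}J_{21}$.

Taking traces in (12) shows that $\operatorname{tr}J_k$ is nonincreasing if $\lambda\le3/4$. If $\lambda\ge3/4$, it gives
$$\operatorname{tr}J_{k+1}\le\frac{1-\lambda\ell_k}{4(1-\lambda)}\operatorname{tr}J_k.$$
The stated bounds follow from $\operatorname{tr}J_0=N$ and $\mathbb E\|s_k\|^2\ge\operatorname{tr}P_k\ge N^2/\operatorname{tr}J_k$. ∎

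By (13), a stabilizing policy must keep $\ell_k$ small on long intervals when $\lambda$ is close to $3/4$. We next show that the estimation error is then almost isotropic. This prevents a policy from hiding a failed cancellation in a direction with a much larger error.

**Lemma 4.** If $X$ is symmetric and $Z^jXZ^{-j}$ commutes with $\Pi$ for $0\le j<N^2$, then $X$ is a multiple of $I$.

*Proof:* Applying the Cayley–Hamilton theorem to the invertible map $X\mapsto ZXZ^{-1}$ extends the hypothesis to all $j\in\mathbb Z$. Hence each $Z^{-j}XZ^j$ commutes with both $\Pi$ and $Z\Pi Z^\top$.

The second of these matrices projects on the cells $0,1,d+1,\dots,(r-1)d+1$, so their product is $e_0e_0^\top$. It follows that every $Z^je_0$ is an eigenvector of $X$. Consecutive vectors have inner product $3/5$, so they all have the same eigenvalue. They span $\mathbb R^N$, because the last nonzero entry of $Z^je_0$ is in cell $j$ for $0\le j\le rd$. ∎

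**Lemma 5.** Let $\delta$ be small and $3/4\le\lambda\le3/4+\delta$. Suppose $\ell_k\le\delta^2$ throughout an interval $\mathcal I$, and let $p_k=N/\operatorname{tr}J_k$. Then, except possibly at the last $N^2$ times in $\mathcal I$,
$$p_{k+1}=p_k(1+O(\delta)),\qquad R_k=O(p_k\delta^2),\qquad P_k-P_k^+=p_k(\lambda\Pi+O(\delta)). \tag{15}$$

*Proof:* Since $J_{22}\preceq(\operatorname{tr}J_k)I$, the inequality in (12) gives $\|J_{12}\|\le\delta\operatorname{tr}J_k$. The identity in (12) then gives
$$J_{k+1}=ZJ_kZ^\top+O(\delta/p_k).$$
Taking traces proves the first estimate.

Iterating shows that the commutator of $Z^j(p_kJ_k-I)Z^{-j}$ with $\Pi$ is $O(\delta)$ for $0\le j<N^2$. The matrix $p_kJ_k-I$ is symmetric and has zero trace. By Lemma 4, the linear map from such matrices to this list of commutators is injective. It has rational coefficients of polynomial bit length, so by Cramer's rule it has a left inverse of norm at most $K$. Therefore
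$$p_kJ_k=I+O(\delta).$$

We have $\Lambda_k=O(\delta^2/p_k)$ and $EP_kE^\top\succeq J_{11}^{-1}$, so
$$0\preceq R_k\preceq(J_{11}-\Lambda_k)^{-1}-J_{11}^{-1}=O(p_k\delta^2).$$
Finally, (14) gives $p_k(P_k^+)^{-1}=I+\sigma^{-2}\Pi+O(\delta)$. Hence $P_k^+=p_k(I-\lambda\Pi+O(\delta))$, which proves the last estimate. ∎

## 5. Recovering a run from a policy

The following result is an approximate converse of Proposition 2. It assumes no bound on the gains.

**Proposition 6.** Under the hypotheses of Lemma 5, if $\mathcal I$ has length $T+N^2+3d$, then $\mathcal S$ has an $O(\delta)$-run of length $T$.

*Proof:* We construct the run on the interval obtained by removing the first $d$ and the last $N^2+2d$ times from $\mathcal I$. Every time used below is then covered by (15).

Define
$$\omega_k:=-\frac{c^\top(\hat s_k^+-\hat s_k)}{4\lambda p_k},\qquad X[k]:=\mathbb E\{X\omega_k\}.$$
The variable $\omega_k$ lies in $\mathcal Z_k$ and is orthogonal to $\mathcal Z_{k-1}$. In particular, $u_t[k]=0$ for $t<k$. From (15),
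$$\mathbb E\{\omega_k^2\}=O(1/p_k),\qquad s_k[k]=-\tfrac14c+O(\delta). \tag{16}$$
For $k<t<k+d$ we have $y_t^1[k]=h_t[k]$. The bound on $R_t$ and the Cauchy–Schwarz inequality therefore give
$$y_t^1[k]=F_t\,y_t^2[k]+O(\delta). \tag{17}$$
We will show that $\theta_k:=\xi_k^0[k]$ is the required run.

*Step 1: the signal $\alpha$.* For $k<t<k+d_0$, the pilots and tests in $y_t$ involve only inputs applied before time $k$. So (17) gives $(Es_t)[k]=O(\delta)$. Substitute this and (16) into (7). Since $d_0=W+2$, we obtain
$$\alpha_k[k]=1+O(\delta),\qquad\alpha_{k+j}[k]=O(\delta),\quad1\le j\le W. \tag{18}$$

*Step 2: relations satisfied by every test.* Let $\phi_\tau$ be a scalar entry of $\varphi_\tau$, and write $a_j=\phi_\tau[\tau-j]$ for $0\le j\le W$. Apply (17) with $t=\tau+d_0$ and $k=\tau-j$. By (8), the cell of $s_t$ in this output row equals an unobserved cell of $s_k$. Its contribution is $O(\delta)$ by (16). Thus
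$$a_j=f^\top\pi_\tau[\tau-j]+O(\delta),\qquad0\le j\le W, \tag{19}$$
where $f^\top$ is a row of $F_t$ and does not depend on $j$.

By (5) and (18), the vector $\pi_\tau[\tau-j]$ has the following form, up to an error $O(\delta)$.

- For $0\le j\le\nu$ it is a coordinate vector. Every coordinate vector occurs, and $j=1,2$ give the same one.
- For $\nu<j<W$ it is zero.
- For $j=W$ it has $1$ in the position of $\pi^0$, has $\theta_{\tau-W}(i)$ in the position of $\pi^i$, and is zero elsewhere.

Let $\mu=1+\max_{j\le\nu}|a_j|$. The equations (19) with $j\le\nu$ give $\|f\|\le K\mu+K\delta\|f\|$. Since $\delta$ is small, $f=O(\mu)$. Eliminating $f$ from (19) now yields
$$a_1-a_2=O(\delta\mu), \tag{20a}$$
$$a_j=O(\delta\mu),\qquad\nu<j<W, \tag{20b}$$
$$a_W=a_3+\sum_{i=1}^n\theta_{\tau-W}(i)\,a_{3+i}+O\big(\delta\mu(1+\|\theta_{\tau-W}\|)\big). \tag{20c}$$

*Step 3: the signal $\xi$.* Let $\chi$ be a scalar entry of $\xi$, and write $\bar\chi_k=\chi_k[k]$. Apply (20b) to the test $\chi_{\tau-\nu}$ in (T1), with $\tau=k+\nu$. For this test $\mu=1+|\bar\chi_k|$, so
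$$\chi_k[k-j]=O\big(\delta(1+|\bar\chi_k|)\big) \tag{21}$$
for $1\le j\le\nu$.

Consequently the other test $\chi_\tau$ in (T1), with $\tau=k$, has $\mu=O(1+|\bar\chi_k|)$. Applying (20b) to it extends (21) to $1\le j<W$.

*Step 4: copies and links.* Each entry of (T2) and (T3) has the form $\chi_{\tau-1}+\chi'_{\tau-2}$. By (20a) and (21),
$$|\bar\chi_{\tau-1}-\bar\chi'_{\tau-2}|\le K\delta\big(1+|\bar\chi_{\tau-1}|+|\bar\chi'_{\tau-2}|\big).$$
For small $\delta$ this implies
$$\bar\chi_{\tau-1}=\bar\chi'_{\tau-2}+O\big(\delta(1+|\bar\chi'_{\tau-2}|)\big). \tag{22}$$
Iterating (22) along (T2) gives
$$\xi^j_{k+j}[k+j]=\theta_k+O\big(\delta(1+\|\theta_k\|)\big),\qquad0\le j\le W-3. \tag{23}$$

*Step 5: the quadratic equations.* Consider the test (T4) for a polynomial $g$, with $\tau=k+W$, and let $\rho=1+\|\theta_k\|$. By (18), (21) and (23),
$$a_{3+i}=g^i(\theta_k)+O(\delta\rho)\quad(0\le i\le n),\qquad a_W=O(\delta\rho),\qquad\mu=O(\rho).$$
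Substitution in (20c) gives
$$g(\theta_k)=O\big(\delta(1+\|\theta_k\|)^2\big).$$
For $g=g_1$ the quadratic part of the left side is $\|\theta_k\|^2$. Since $\delta$ is small, this forces $\theta_k=O(1)$. Hence $g_l(\theta_k)=O(\delta)$ for every $l$. Finally, (22) applied to (T3) shows that each link holds to within $O(\delta)$. ∎

**Proposition 7.** Suppose $\mathcal S$ has no $\delta_0$-run of length $T$, where $0<\delta_0\le1$. For a sufficiently large constant $K$, let
$$\delta=\frac{\delta_0}{K},\qquad\eta=\frac{\delta^2}{16(T+N^2+3d)}.$$
Then for every policy, every $\lambda\in[3/4,\,3/4+\eta]$ and every $k\ge0$,
$$\mathbb E\|\Phi_k\|_F^2\ge\mathbb E\|s_k\|^2\ge e^{\eta k}. \tag{24}$$

*Proof:* By Proposition 6, each interval of length $T+N^2+3d$ contains a time with $\ell_j>\delta^2$. Therefore $\lambda\sum_{j<k}\ell_j\ge12\eta k-1$. Also $4(1-\lambda)\ge1-4\eta\ge e^{-8\eta}$. So (13) gives $\mathbb E\|s_k\|^2\ge Ne^{4\eta k-1}$. The claim follows from $N\ge3$ and (11). ∎

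## 6. Undecidability and hardness

We use the following theorem of Hooper (1966). *No algorithm decides whether a given deterministic Turing machine has a configuration from which it never halts, when the tape may hold an arbitrary two-sided infinite word.* A machine with such a configuration is called *immortal*.

**Theorem 8.** For plants satisfying Assumption 1 with $\lambda_{\rm inn}=3/4$, and policies of the form (2), each of the following questions is undecidable.

(i) Is $\lambda_{\rm meas}=\lambda_{\rm inn}$?

(ii) For the noise-free system with $\lambda=3/4$ and $\Sigma_0=I$, does some policy give $\sup_k\mathbb E\|x_k\|^2<\infty$?

(iii) For $\lambda=3/4$ and identity covariances $\Sigma_0,\Sigma_w,\Sigma_v$, can $\sum_k\beta^k\mathbb E\|x_k\|^2$ be made finite for every $\beta\in(0,1)$?

(iv) For the noise-free system with $\lambda=3/4$, any fixed rational $\beta\in(0,1)$, and given rational $\Sigma_0,H,\epsilon$, is (4) feasible?

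*Proof:* We first construct, from a Turing machine, a recurrence that has an unending run if and only if the machine is immortal.

Let the tape alphabet be $\{0,\dots,q-1\}$, and define
$$\psi_a(t)=\frac{2a+t}{2q}.$$
The intervals $\psi_a([0,1])$ are disjoint subsets of $[0,1]$. Give each pair consisting of a machine state and a scanned symbol its own rational code in $[0,1]$.

Use variables $o,t_L,t_R$ for this code and the two half-tapes, and $o',t'_L,t'_R$ for their next values. Link each unprimed variable at time $k+1$ to its primed version at time $k$.

Suppose that in state $\mathsf p$, scanning $a$, the machine writes $a'$, enters state $\mathsf p'$ and moves right. For each symbol $a''$, introduce a *move* consisting of the affine equations
$$o=\operatorname{code}(\mathsf p,a),\quad o'=\operatorname{code}(\mathsf p',a''),\quad t'_L=\psi_{a'}(t_L),\quad t_R=\psi_{a''}(t'_R).$$
For left moves, exchange $L$ and $R$. Halting pairs have no moves.

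Give each move a selector variable. Require the selectors to sum to $1$, and multiply each equation of a move by its selector. At least one move then holds at each time.

For every variable $t$ introduced so far, add a variable $\tilde t$ and the equation $t^2-t+\tilde t^2=0$. This confines $t$ to $[0,1]$. The sum of these last polynomials serves as $g_1$, completing the recurrence $\mathcal S$.

An infinite word $a_1a_2\cdots$ is represented by $\lim_j\psi_{a_1}\circ\cdots\circ\psi_{a_j}(0)$. An immortal machine therefore gives runs of every length, and hence an unending run by (C).

Conversely, decode $t\in[0,1]$ recursively. If $t=\psi_a(t')$ with $t'\in[0,1]$, output $a$ and continue with $t'$. Otherwise output zeros forever. The word decoded from $\psi_a(t')$ is always $a$ followed by the word decoded from $t'$. So each step of a run decodes to a step of the machine, and an unending run proves immortality.

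Now form the plant (6), which has $\lambda_{\rm inn}=3/4$ by Proposition 1. For (iv), take
$$\Sigma_0=\operatorname{diag}\{I_N,0\},\qquad Hx=s,\qquad\epsilon=\frac{N}{1-\beta}.$$
By Proposition 3 and (11), no policy is stabilizing when $\lambda\le3/4$.

Suppose the machine is immortal. Proposition 2 gives a positive answer to (i), (ii) and (iv). With noise, the closed loop is driven by the white sequence $w_k+\gamma_kBL_kv_k$. For identity covariances, Proposition 2(i) therefore gives
$$\mathbb E\|x_k\|^2\le K(k+1), \tag{25}$$
so the answer to (iii) is also positive.

Suppose the machine is not immortal. Then (C) and Proposition 7 give (24) for some $\eta>0$. Hence $\lambda_{\rm meas}\ge3/4+\eta$. By (3), second moments are unbounded in (ii), and the sum in (iii) is infinite for $\beta\ge e^{-\eta}$. In (iv), every policy has $\mathbb E\|Hx_k\|^2\ge N$ for all $k$, with strict inequality for large $k$, so (4) fails. All four answers are negative.

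An algorithm for any one of the four questions would thus contradict Hooper's theorem. ∎

**Corollary 9.** There is no algorithm that, for every plant satisfying Assumption 1, produces a first-order formula over the real field, with rational coefficients and free variable $\lambda$, that holds exactly when a stabilizing policy (2) exists.

*Proof:* Given such a formula, quantifier elimination (Tarski, 1951) would decide whether $\lambda_{\rm meas}=3/4$. ∎

This excludes, in particular, exact linear or bilinear matrix inequality tests of any computable size whose coefficients are polynomial in $\lambda$ and can be computed from the plant.

The explicit value of $\eta$ also gives a result at a single arrival probability.

**Theorem 10.** Fix $\lambda=3/4$. For plants satisfying Assumption 1, the following problems are PSPACE-hard.

(i) Decide whether a stabilizing policy (2) exists.

(ii) Given rational $\beta$ and $\epsilon$, with $H,\Sigma_0,\Sigma_w,\Sigma_v$ equal to identity matrices, decide whether some policy (2) satisfies (4).

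*Proof:* Take a deterministic polynomial-space machine and an input word. Make its halting configurations absorbing. Add a cyclic binary counter of polynomial length whose period exceeds the number of configurations.

When the counter is nonzero, advance the machine by one step. When it is zero, require the configuration to be accepting and then restore the initial configuration. Whatever its starting point, an infinite trajectory contains a full counter period beginning with a reset. So an infinite trajectory exists if and only if the word is accepted.

Describe one step, including the requirement, by a polynomial-size circuit of NAND gates. Form a recurrence with one variable for each wire and the following conditions:

- $\theta(i)^2-\theta(i)=0$ for each wire, with $g_1$ the sum of these polynomials;
- $\theta(l)-1+\theta(i)\theta(j)=0$ for each gate;
- an equation setting the wire that represents the requirement to $1$;
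- links from the output wires at one time to the input wires at the next.

This recurrence has an unending run exactly when the word is accepted.

In a $0.01$-run, every entry is within $0.02$ of $0$ or $1$. Rounding changes each gate, requirement or link residual by less than $0.1$ and makes it an integer, so it produces an exact run. A run of length $2^n+1$ repeats a vector and therefore yields an unending run. Thus, if the word is rejected, Proposition 7 applies with $\delta_0=0.01$ and $T=2^n+1$. Taking $K$ to be a sufficiently large power of two makes $\eta$ a rational number computable in polynomial time.

Let $\vartheta=1-\eta/4$, so that $\vartheta<1$ and $\vartheta^2e^\eta>1$.

For (i), use the plant $(\vartheta A,\vartheta B,C)$. The map $L_{k,j}\mapsto\vartheta^{k-j}L_{k,j}$ is a bijection between gain sequences, under which $\Phi_k$ becomes $\vartheta^k\Phi_k$. If the word is accepted, Proposition 2(i) gives exponential mean-square decay. If it is rejected, (24) gives exponential growth for every policy.

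For (ii), use the unscaled plant with $\beta=\vartheta^2$ and $\epsilon=K/(1-\beta)^2$, where $K$ is a power of two large enough for (25). The constraint is feasible if the word is accepted. Otherwise its left side is infinite for every policy. ∎

Finally, consider an actuator link without acknowledgements:
$$x_{k+1}=Ax_k+\gamma_kBu_k,\qquad y_k=Cx_k,\qquad u_k=c_k+\sum_{j\le k}L_{k,j}y_j. \tag{26}$$
The coefficients are again deterministic, and stabilization is defined as in Section 2.2.

**Corollary 11.** For (26) under Assumption 1, it is undecidable whether the critical arrival probability equals $3/4$. Stabilizability at $\lambda=3/4$ is PSPACE-hard.

*Proof:* Fix a horizon $k$. Let $\mathbf O$ and $\mathbf B$ be the stacked observability and reachability matrices, and let $\mathbf G$ be the strictly causal input-output matrix. Let $\mathbf L$ collect the gains and $\boldsymbol\Gamma$ the loss indicators. For the sensor link,
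$$\Phi_k=A^k+\mathbf B\mathbf L\boldsymbol\Gamma(I-\mathbf G\mathbf L\boldsymbol\Gamma)^{-1}\mathbf O.$$
Transposing and reversing the order of the time blocks gives the corresponding matrix for (26) with plant $(A^\top,C^\top,B^\top)$. This operation is a bijection between causal gain matrices. It preserves the Frobenius norm and the distribution of the losses.

The lower bounds of Propositions 3 and 7 hold at each horizon for all gains, so they hold for the transposed plant. If $\mathcal S$ has an unending run, the law $u_k=L_{-k}^\top y_k$ inherits the bounds of Proposition 2(i) and (ii). The proofs of Theorems 8(i) and 10(i) now apply. ∎

**Remark 12.** Theorem 8 concerns exact thresholds. It does not show that stabilizability at a given $\lambda$ is undecidable, and for that problem we have proved only PSPACE-hardness. Parts (ii) and (iv) of Theorem 8 use $\Sigma_v=0$, whereas Yan et al. (2020) assume $\Sigma_v\succ0$. Theorems 8(iii) and 10(ii) use positive definite noise covariances. None of the hardness results covers nonlinear controllers or gains that depend on the losses.

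## 7. Example

Let $n=1$, with no links and the single polynomial $g_1(\theta)=\theta^2-\kappa$, where $\kappa$ is rational. The construction gives $W=11$, $d=25$, $r=27$ and $N=676$. The test (T4) is
$$-\kappa\alpha_{k-3}+\xi^7_{k-4},$$
so $\kappa$ appears in one entry of $C$ and nowhere else in the plant.

For every $\kappa$, the same observer gain from Proposition 1 is mean-square stable at all $\lambda>3/4$. If $\kappa\ge0$, the constant run $\theta_k=\sqrt\kappa$ gives a static measurement feedback law with the same property. If $\kappa<0$, there is no run, and Propositions 3 and 7 give $\lambda_{\rm meas}>3/4$. Thus one output coefficient, which has no effect on the observer threshold, determines whether policies of the form (2) can attain it.

## 8. Conclusion

Packet losses destroy the equivalence between affine feedback of innovations and affine feedback of measurements. With deterministic time-varying gains and unlimited memory, it is undecidable whether measurement feedback attains the fixed-gain observer threshold. Stabilization within this class is PSPACE-hard at arrival probability $3/4$, over either a sensor link or an unacknowledged actuator link. The convexity obtained by Yan et al. therefore comes from using the loss indicator, which changes the class of controllers. It remains open whether stabilizability by (2) at a given arrival probability is decidable, and whether these results persist when the numbers of inputs and outputs are fixed.
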